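# The Tax Problem Without Domination: Controlled Machines and Arbitrary Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract—One server attends to independent machines. Each machine pays a state-dependent tax until it is finished, and each operation requires a control action. Index rules are known to be optimal when every machine has a dominating control law, or when uncontrolled machines arrive in an i.i.d. stream. We remove both hypotheses. Without arrivals, local feedback laws and the index rule achieve at most twice the optimal cost, for every discount factor, and the factor two is best possible. Two is also the exact threshold for polynomial time approximation of the undiscounted problem. With i.i.d. arrivals, the optimal average cost is NP-hard to approximate within any constant. A slightly faster server overcomes this. At speed $1+1/k$, an online rule that fixes a local law on arrival and then follows the index is within a factor $O(k)$ of the optimum for every arrival sequence. For uncontrolled machines without discounting, the index rule has ratio exactly $k$, and no online policy has a smaller one.**

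## I. Introduction

### A. Background

The tax problem was introduced by Varaiya, Walrand, and Buyukkoc [23]. In each time slot one machine is operated and the others keep their states. Machine $i$ in state $x$ is taxed at rate $c_i(x)$, and the expected discounted tax is to be minimized. An index rule is optimal. The problem contains a version of Klimov's queueing model [12].

The index theorem is extended in [23] in two directions, each under a hypothesis.

i) A machine may be a *superprocess*, that is, it may have control actions. One of its control laws must then dominate all others, a condition due to Whittle [24]. In that case it is optimal to use *local* feedback laws, which look only at the machine they control.

ii) New machines may arrive. The arrivals must then be i.i.d.

Domination typically fails when one action lowers the tax sooner and another finishes the machine sooner. Hypothesis ii) excludes bursts and daily cycles. This paper determines how much of the theory remains without them.

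### B. Controlled Machines

Let $W^*$ be the optimal cost, and let $W^{\rm loc}$ be the best cost attainable with local laws and the index rule. Section II shows that

$$W^{\rm loc}\le 2W^* \tag{1.1}$$

for all machines and all discount factors. No smaller constant is valid.

### C. Arrivals

Section III allows any arrival sequence. An online policy is compared with an optimal policy that knows the sequence beforehand. At equal speeds no bounded ratio is possible, even for deterministic jobs [3], [14]. We therefore give the online server one extra operation in every $k$ slots.

For uncontrolled machines without discounting, the index rule then costs at most $kW^*$, and no online policy has a better guarantee. For controlled machines we give a rule that costs at most $4kW^*$ without discounting and $8kW^*$ with it. These bounds do not depend on the taxes, the dynamics, or the number of machines.

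### D. Computation

Section IV treats finite machines. Without arrivals or discounting, a policy within a factor $2+\eta$ of the optimum is found in polynomial time, and every factor below two is NP-hard. The rule of Section III also runs in polynomial time. With i.i.d. arrivals and no extra speed, every constant factor is NP-hard, even if each machine makes only one decision.

### E. Earlier Work

The equivalence of the tax and bandit problems in [23] shifts the objective by a constant, so ratios for rewards give no ratios for taxes. For the related problem of selection with costly information, Chawla, Christou, and Dang [7] show that local laws lose at most a factor $e/(e-1)$ in maximization. They note that their method does not apply to minimization, where bounds are known for particular kinds of machines [8]. We know of no earlier guarantee for the tax problem with general controlled machines.

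For uncontrolled jobs with unit taxes, Hong and Scully [10] bound the additive loss of the index rule under renewal arrivals. For deterministic jobs with fixed weights, Becchetti *et al.* [4] obtain the ratio $1+1/\epsilon$ at speed $1+\epsilon$.

Several ideas are borrowed. Independent rounding of the marginals of a schedule comes from [19], [22], and for bandits from [9]. The constant two for quadratic congestion costs is due to Makarychev and Sviridenko [15], with matching hardness by Paccagnan and Gairing [17]. Lemma 3.1 is a form of an identity in [20], [21]. The greedy choice in Section III-D and its potential argument adapt methods for assigning deterministic jobs to unrelated processors [1], [6].

## II. Local Feedback Laws

### A. Main Idea Illustrated

Give every machine a private simulation of the optimal policy, in which that machine is real and the others are imaginary. The simulation tells the machine when it is due to be operated and which action to take. These instructions form a local law.

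The simulations are independent, and on average at most one machine is due at any simulated time. A machine that is due therefore meets, on average, at most one competitor. Resolving the conflicts stretches its time by a factor of at most two.

### B. Formulation

Machine $i$ has a countable state space, a given initial state, and a terminal state in which it leaves and pays nothing. In any other state $x$ it has a tax $c_i(x)$ and finitely many actions. Each action has a nonnegative operating cost and a transition law. A state may record the whole observed history, so this description imposes no Markov restriction. We assume the following.

i) Machines use independent randomness, and a machine changes state only when operated.

ii) The taxes of each machine in nonterminal states are bounded above and bounded away from zero.

iii) Each machine, run alone, can be finished at finite expected undiscounted cost.

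In slot $t=1,2,\dots$ at most one machine is operated. Let $C(t)$ be the total tax at the start of the slot and $K(t)$ the operating cost. For $0<a\le1$ put

$$W(\pi):=E\sum_{t\ge1}a^{t-1}[C(t)+K(t)],\qquad W^*:=\inf_\pi W(\pi). \tag{2.1}$$

A policy $\pi$ may use the past of all machines. Unlike [23], we permit idling and also tax the machine in operation, as is usual for holding costs. See Remark 2.1.

A *local law* chooses the actions of one machine from its own history and from private random variables. Let $W^{\rm loc}$ be the infimum of (2.1) over policies whose actions follow local laws. By conditioning on the private variables, the laws may be taken deterministic.

Once the laws are fixed, an index rule is optimal. For $a<1$ this follows from [23, Section II], with the charges of the operated machine treated as negative rewards and idling as an extra machine. For $a=1$ see Remark 3.1.

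### C. The Factor Two

A *timetable* for machine $i$ is a randomized policy for the problem in which $i$ is the only machine. We say that $i$ is *due* at $t$ if its timetable operates it in slot $t$.

*Lemma 2.1:* Suppose that timetables with costs $W_i$ satisfy

$$\sum_i P\{i\text{ is due at }t\}\le1\quad\text{for all }t. \tag{2.2}$$

Then $W^{\rm loc}\le2\sum_iW_i$.

*Proof:* Run the timetables independently, in rounds. In round $t$, operate the machines due at $t$ once each, in uniformly random order. If none is due, idle for one slot. Round $t$ begins no earlier than slot $t$.

Fix $i$ and condition on the entire run of its timetable. Let $c(t)$ be its tax at timetable time $t$. The number $n$ of other machines due at $t$ is a sum of independent indicators, so $En\le1$ and $En(n-1)\le1$.

If $i$ is not due, it pays $c(t)$ for $\max(1,n)\le1+n(n-1)/2$ slots. The mean is at most $3/2$.

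If $i$ is due, it pays $c(t)$ for $1+En/2\le3/2$ slots on average. It then pays $c(t+1)$ for at most $1/2$ slot on average, no earlier than slot $t+1$.

Thus each $c(t)$ is paid for at most two slots on average, none earlier than $t$. Each operating cost is paid once, no earlier than in the timetable. ■

*Theorem 2.1:* For every $0<a\le1$, $W^{\rm loc}\le2W^*$.

*Proof:* Given $\pi$, let the timetable of $i$ follow $\pi$ while privately simulating all other machines. It operates $i$ at $t$ with the same probability as $\pi$ does. Hence (2.2) holds and $\sum_iW_i=W(\pi)$. ■

### D. Sharpness

The following construction is used again in Section IV. Fix integers $n,L\ge1$ and $m\ge2$, and put $M:=m+1$ and $\Lambda:=(m^3Ln^2)^2$. There are $n$ machines, no operating costs, and $a=1$.

Each machine begins with one or two preliminary operations, during which its tax is $\sqrt\Lambda$. In the last of these it selects a nonempty subset of $\{1,\dots,L\}$ from a menu. For each $l$ in that subset, in increasing order, it then passes through $m$ phases of type $l$.

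A phase of type $l$ has weight $M^{-l}$ and ends with probability $1/(\Lambda M^l)$ at each operation. The tax is the total weight of the unfinished phases, which is at most one. Let $n_l$ be the number of machines that select $l$, and put

$$Z:=\sum_l n_l^2 .$$

*Lemma 2.2:* Every policy of finite cost satisfies

$$(1+1/m)\,W(\pi)\ge\tfrac12\Lambda m^2\,EZ. \tag{2.3}$$

A policy that first makes all selections and then serves the phases in increasing order of type satisfies

$$W(\pi)\le(1+4/m)\,\tfrac12\Lambda m^2\,EZ. \tag{2.4}$$

*Proof:* Suppose all selections have been made and no phase has ended. Regard the phases as separate geometric jobs. By the $c\mu$ rule [5], it is optimal to serve them in decreasing order of weight divided by mean length. This is increasing order of type, which respects the order within each machine. Its cost is

$$\Lambda\sum_l\frac{mn_l(mn_l+1)}2+\Lambda m^2\sum_{l<l'}n_ln_{l'}M^{l-l'} .$$

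The last sum is at most $Z\sum_{j\ge1}M^{-j}=Z/m$. So the cost lies between $\frac12\Lambda m^2Z$ and $1+3/m$ times that amount. Making all selections first costs at most $2n^2\sqrt\Lambda$. This gives (2.4).

For (2.3), let $T$ be the slot of the last selection. Then $\sqrt\Lambda\,ET\le W(\pi)$. The probability that some phase ends by $T$ is at most $ET/\Lambda\le W(\pi)\Lambda^{-3/2}$. Since $Z\le Ln^2$,

$$W(\pi)\ge\tfrac12\Lambda m^2\left[EZ-Ln^2W(\pi)\Lambda^{-3/2}\right]=\tfrac12\Lambda m^2EZ-\frac{W(\pi)}{2m}.\qquad■$$

*Theorem 2.2:* The supremum of $W^{\rm loc}/W^*$ is two.

*Proof:* Take $L=n$. The first operation of each machine draws $d$ independent uniform elements of $\{1,\dots,n\}$. The second selects one of them.

Under local laws the selections are independent, and machine $i$ selects $l$ with probability $p_{il}\le d/n$. Therefore

$$EZ=n+\sum_l\Big(\sum_ip_{il}\Big)^2-\sum_{i,l}p_{il}^2\ge2n-d .$$

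Now let the machines select in turn. Each takes an unused element if it drew one, and otherwise takes its first draw. Suppose $j\ge1$ machines have used $u\le j$ elements. The next machine draws no unused element with probability $(u/n)^d$, and then selects a uniform used element. Its expected contribution to $Z$ is

$$1+(u/n)^d\,2j/u\le1+2(j/n)^d .$$

Hence $EZ\le n+2n/(d+1)$. Apply Lemma 2.2 and let $m$, $d$, and $n/d$ tend to infinity. ■

*Remark 2.1:* The example is finite, so its ratio is approached as $a\uparrow1$. In it, each machine pays about $\Lambda m^2/2$ during its own operations, whatever the policy. Subtracting these payments shows that $W^{\rm loc}/W^*$ is unbounded if only waiting machines are taxed. The convention in (2.1) is thus needed for any bound of the form (1.1).

## III. Arbitrary Arrivals

### A. Formulation

Machine $i$ now becomes available, and taxable, in slot $r_i$. The list of machines and arrival times is arbitrary, with finitely many arrivals by each time. A random list independent of the transitions is covered by conditioning on it.

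The benchmark $W^*$ is the optimal cost at unit speed when the list is known. An *online* policy learns the description of a machine only when it arrives. A server has *speed $1+1/k$* if it may perform a second operation in each slot divisible by $k$.

Except in Section III-E, we take $a=1$ and a finite list.

### B. Indexes and Runs

Fix a local law for one machine. Let $F(s)$ be the information after $s$ operations, including the private variables drawn so far. Let $X(s)$ be the tax at that point and $S$ the total number of operations. Assume $ES<\infty$. The index of [23], with $a=1$, is

$$\gamma(s):=\operatorname*{ess\,sup}_{s<\tau\le S}\frac{E\{X(s)-X(\tau)\mid F(s)\}}{E\{\tau-s\mid F(s)\}},\qquad \gamma(S):=0,$$

where $\tau$ is a stopping time. For a *level* $g\ge0$ put

$$\rho_g(s):=\min\{j\ge0:\gamma(s+j)\le g\}.$$

The following lemma is proved in Appendix A.

*Lemma 3.1:* We have

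$$X(s)=E\Big\{\int_0^\infty\rho_g(s)\,dg\ \Big|\ F(s)\Big\}, \tag{3.1}$$

$$\int_0^gE\rho_y(0)\,dy=\min_{0\le\tau\le S}E\{g\tau+X(\tau)\}. \tag{3.2}$$

The minimum is attained at $\tau=\rho_g(0)$.

A *run* at level $g$ is a maximal interval of machine times on which $\gamma>g$. The *initial* run has length $\rho_g(0)$, possibly zero. The others are *later* runs.

The *own cost* $O$ of a law is its expected cost when the machine is operated without interruption. By (3.1), the tax part of $O$ is $E\int Q\,dg$, where

$$Q:=\sum_{s<S}\rho_g(s)=\sum_{\rm runs}\frac{\ell(\ell+1)}2$$

and $\ell$ denotes the length of a run.

The *backlog* $u_t$ at level $g$ is the sum of the current values of $\rho_g$ over the machines present at the start of slot $t$. It depends on their future trajectories. By (3.1),

$$EC(t)=E\int_0^\infty u_t\,dg. \tag{3.3}$$

The index rule always operates a machine with the largest index. Under it, an operation lowers a positive backlog by one, and a later run can be entered only when the backlog is zero.

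### C. Uncontrolled Machines

*Theorem 3.1:* If the machines have no choice of action, the index rule at speed $1+1/k$ costs at most $kW^*$.

*Proof:* Let $\pi$ have unit speed and finite cost, so that it finishes every machine. Run $\pi$ and the index rule on the same trajectories. Their operating costs are equal.

Fix $g$. Let $v_t$ be the backlog of $\pi$ and $x_i$ the length of the initial run of $i$. Put

$$V_t:=\max_{0\le t_0<t}\Big[\sum_{t_0<r_i\le t}x_i-(t-1-t_0)\Big]\ge0 .$$

At time $t$, policy $\pi$ has at least $V_t$ operations of initial runs left. Each later run contributes $\ell,\ell-1,\dots,1$ to the backlog in the slots in which it is served. Thus

$$\sum_tv_t\ge\sum_tV_t+\sum_{\text{later runs}}\frac{\ell(\ell+1)}2. \tag{3.4}$$

For the index rule, consider the last opportunity to operate, before slot $t$, at which the backlog was zero. Let it occur in slot $t_0$ and lead into a later run of length $\ell$. Take $\ell=0$ if no run is entered, and $t_0=\ell=0$ if there is no such opportunity. Every subsequent opportunity lowers the backlog, so

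$$u_t\le V_t+\Big(\ell-\Big\lfloor\frac{t-1-t_0}k\Big\rfloor\Big)^+ .$$

For a given later run, the last term sums over $t$ to at most $k\ell(\ell+1)/2$. By (3.4), $\sum u_t\le k\sum v_t$. Integrate over $g$ and use (3.3). ■

*Remark 3.1:* If all machines are present at time 1, the index rule at unit speed attains equality in (3.4) at every level. It is therefore optimal.

### D. Controlled Machines

Machines that arrive together are admitted one at a time. When a machine is admitted, let $U(g)$ be the conditional expectation of the backlog of those already present. For a local law of the new machine with finite own cost, define

$$\Phi:=O+\int_0^\infty U(g)\,E\rho_g(0)\,dg. \tag{3.5}$$

This is the increase in the cost of clearing the system at unit speed if nothing more arrives.

The *greedy index rule* with tolerance $\eta$ gives the new machine a law with $\Phi\le(1+\eta)\inf\Phi$. That law is never revised. The server follows the index rule.

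*Theorem 3.2:* At speed $1+1/k$, and for $0<\eta<1/k$, the greedy index rule costs at most

$$\frac{3(1+\eta)}{1/k-\eta}\,W^* .$$

For $\eta=1/(7k)$ this is at most $4kW^*$.

*Proof:* Let $\pi$ have unit speed and finite cost. Run it on an independent copy of the machines.

As in Theorem 2.1, $\pi$ induces a local law for each machine $i$. For this law, let $F(s)$ contain the history of the whole system up to the choice of the $(s+1)$st operation of $i$. The number of operations of $i$ before slot $t$ is then a stopping time of $F(\cdot)$. Hence (3.3) holds for the backlog $v_t$ of $\pi$, computed from the induced laws.

Fix $g$. Let $x_i,Q_i,O_i$ refer to the law chosen by the greedy rule, and $x_i^*,O_i^*$ to the induced law. Here $x$ is again the length of the initial run. Let $u^{(i)}$ be the backlog of the greedy rule just before $i$ is admitted, and put $b_t:=(u_t-1)^+$. We claim that on every sample path

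$$\sum_t(b_t+u_t/k)\le\sum_i\big(u^{(i)}x_i+Q_i\big), \tag{3.6}$$

$$\sum_iu^{(i)}x_i^*\le\sum_t(b_t+2v_t). \tag{3.7}$$

To prove (3.6), let $\theta_t$ be the fractional part of $(t-1)/k$, and follow the quantity

$$\varphi_t:=u_t(u_t+1)/2-\theta_tu_t .$$

It starts and ends at zero. Divide the passage from $t$ to $t+1$ into two steps.

In the first step, replace $\theta_t$ by $\theta_{t+1}$, and replace $u_t$ by $(u_t-1)^+$, or by $(u_t-2)^+$ if $k$ divides $t$. If $u_t\ge1$, then $\varphi$ falls by $u_t+u_t/k-\theta_{t+1}$ in the first case and by $u_t-1+u_t/k$ in the second. The fall is always at least $b_t+u_t/k$.

In the second step, add what remains of any later run entered during the slot, and then add the initial runs of the new machines. Adding $\ell$ to a backlog $u$ raises $\varphi$ by at most $u\ell+\ell(\ell+1)/2$. For a later run, $u=0$. Summing the changes proves (3.6).

To prove (3.7), follow the product $uv$, which also starts and ends at zero. The operations of slot $t$ leave it at least $(u_t-2)^+(v_t-1)$, so they lower it by at most $2v_t+b_t$. Admitting $i$ raises it by at least $u^{(i)}x_i^*$. This proves (3.7).

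Given the history at the admission of $i$, the backlog $u^{(i)}$ is independent of $x_i$ and of $x_i^*$. The choice of law therefore gives

$$E\Big[O_i+\int u^{(i)}x_i\,dg\Big]\le(1+\eta)\Big[O_i^*+E\int u^{(i)}x_i^*\,dg\Big]. \tag{3.8}$$

The right side is finite, because $\int U\,dg$ is the current total tax and is bounded.

Let $A$ and $K$ be the expected total tax and operating cost of the greedy rule, and put $B:=E\int\sum_tb_t\,dg\le A$. These are finite by (3.6) and (3.8). Combining (3.3) with (3.6)–(3.8), and using $\sum O_i^*\le W(\pi)$, we obtain

$$B+A/k+K\le(1+\eta)\,[B+3W(\pi)].$$

Hence $(1/k-\eta)(A+K)\le3(1+\eta)W(\pi)$. ■

### E. Discounting

Let $a<1$. Allow a law to *retire* its machine, on arrival or after any operation, at an operating cost $c_i(x)/(1-a)$. A retired machine is never operated again and is treated as having left. Apply the rule of Section III-D, with $\eta=1/(7k)$, to these modified machines.

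*Corollary 3.1:* For every $a<1$ and every finite or infinite list, this rule at speed $1+1/k$ costs at most $8kW^*$.

*Proof:* Fix $\pi$ and $T$, and delete the arrivals after $T$. Compare with the policy that follows $\pi$ before slot $T$ and then retires everything. In each induced law, move the retirement back to just after the last operation, or to the arrival if there is none. This can only lower the cost.

Lemma 3.1 and the proof of Theorem 3.2 apply to these laws unchanged. So the expected modified cost of the rule in slots $1,\dots,T$ is at most

$$4k\,E^\pi\Big\{\sum_{t\le T}[C(t)+K(t)]+\frac{C(T)}{1-a}\Big\}.$$

Multiply by $(1-a)a^{T-1}$ and sum over $T$. The discounted modified cost is at most $8kW(\pi)$. It bounds the true cost, since each retirement charge covers all later taxes of that machine. ■

### F. A Matching Lower Bound

*Theorem 3.3:* No online policy of speed $1+1/k$, even a randomized one, has a worst-case ratio below $k$. This holds already for deterministic, uncontrolled machines.

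*Proof:* Fix $m\ge4$ and put

$$R:=(m+1)(km)^{m+1},\qquad n:=km(R+1),\qquad B:=4kmn .$$

A large machine arrives at time 1. Its tax is $1/R$ until its first operation, and then one during $mB$ further operations.

Divide time into blocks of $B$ slots. Each of the first $n$ blocks is independently empty with probability $1/(km)$. Otherwise a small machine arrives in each of its slots. A small machine has tax $1/n$ and needs one operation.

A policy that knows the list serves small machines on arrival, at cost at most $B$. It runs the large machine in the first stretch of $m+1$ empty blocks. The expected wait is at most $RB$ slots. Thus $EW^*\le(m+2)B$.

Consider an online policy. If it does not start the large machine in the first $kmR$ blocks, it pays at least $kmB$. Otherwise let it start in slot $\tau$ and finish in slot $\tau+T$, paying at least $T$. Let $e$ count the empty blocks among the $km$ blocks after the one containing $\tau$. Given the past at $\tau$, the mean of $e$ is one.

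Suppose $T<kmB$. Slots $\tau,\dots,\tau+T$ allow at most $T+T/k+2$ operations, of which $mB+1$ go to the large machine. At least $T-(1+e)B$ small machines arrive in these slots. So at least

$$(m-1-e)B-T/k-1$$

small machines remain. If $B$ or more remain, clearing them costs at least $B^2/(4n)=kmB$. If fewer remain, then $T\ge k(m-2-e)B$.

The expected online cost is therefore at least $k(m-3)B$. Some fixed list has ratio at least $k(m-3)/(m+2)$. Let $m\to\infty$. ■

## IV. Calculating a Policy

In this section the machines are finite, with rational data written in binary. Let $c_{\min}$ and $c_{\max}$ be the extreme nonterminal taxes.

### A. No Arrivals: A Linear Program

*Theorem 4.1:* Let $a=1$ and $0<\eta<1$. A policy using local laws, of cost at most $(2+\eta)W^*$, can be found in time polynomial in the input size and $1/\eta$. The same computation estimates $W^*$ within that factor.

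*Proof:* We may assume that $1/\eta$ is an integer. Running the machines one after another under terminating stationary laws gives a bound $\bar W\ge W^*$ of polynomial bit length. Put $d_j:=\eta(1+\eta)^j$, and let $J$ be the least positive integer with $d_J\ge\bar W/c_{\min}$.

Add to each machine a *layer* $j\in\{0,\dots,J\}$, initially zero. Add also an action that raises the layer by one and takes no time. For terminating laws of these enlarged machines, define the following sums over all machines:

- $O$, the own cost;
- $L_j$, the expected number of operations in layer $j$;
- $C_j$, the expected tax on entering layer $j$, with $C_{J+1}:=0$.

These are nonnegative linear functions of the expected state-action counts. Subject to the flow equations for those counts, solve

$$\min\ O+\sum_{j=0}^Jd_j\frac{C_j+C_{j+1}}2\qquad\text{subject to } L_j\le d_j\text{ for all }j. \tag{4.1}$$

Choosing actions in proportion to a solution gives stationary randomized laws whose expected counts are no larger than those of the solution.

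Use these laws in rounds $j=0,\dots,J$. In round $j$, take the machines in random order and let each perform all its operations of layer $j$. Another machine waits with the tax at which it enters layer $j$ or layer $j+1$, each with probability $1/2$. By independence, the waiting cost of the round is at most $L_j(C_j+C_{j+1})/2$. So the policy costs at most the value of (4.1).

It remains to bound that value. Run an optimal policy, and place slot $t$ at the instant $t-\xi$, where $\xi$ is uniform on $(0,1)$. These instants have unit intensity on $(0,\infty)$.

Lay out consecutive intervals of lengths $d_0,\dots,d_{J-1}$, starting at zero. Choose independent uniform points $\tau_1,\dots,\tau_J$ in them, and put $\tau_0:=0$ and $\tau_{J+1}:=\infty$. Assign the operations between $\tau_j$ and $\tau_{j+1}$ to layer $j$.

For $j<J$ we have $L_j\le E(\tau_{j+1}-\tau_j)\le d_j$. Also $L_J\le W^*/c_{\min}\le d_J$. The resulting counts are thus feasible, and $O\le W^*$.

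For $j\ge1$, $C_j$ is the average expected tax over the interval containing $\tau_j$. The expected tax integrates over $(0,\infty)$ to at most $W^*-C_0/2$. Hence

$$C_0/2+\sum_{j=1}^Jd_{j-1}C_j\le W^* .$$

The sum in (4.1) is therefore at most $(1+\eta)W^*$. ■

*Remark 4.1:* The proof gives $W^{\rm loc}\le W^*+O$, where $O$ is the total own cost under an optimal policy. Local laws are thus nearly optimal whenever most of the cost is due to waiting.

### B. No Arrivals: The Threshold

*Theorem 4.2:* For $a=1$, it is NP-hard to approximate $W^*$ within any fixed factor smaller than two.

*Proof:* We use the linear case of the hardness theorem in [17]. Each of $n$ players is given a list of subsets of $\{1,\dots,L\}$ and must select one. Then it is NP-hard to approximate the minimum of $Z=\sum n_l^2$ within any fixed factor smaller than two.

Players who may select the empty set can be deleted. Use the remaining lists as menus in Section II-D. For fixed $m$ the machines have polynomial size. By Lemma 2.2,

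$$(1+1/m)^{-1}\min Z\le\frac{2W^*}{\Lambda m^2}\le(1+4/m)\min Z .$$

Take $m$ sufficiently large. ■

### C. The Greedy Index Rule

*Theorem 4.3:* With $\eta=1/(7k)$, each decision of the greedy index rule can be computed in time polynomial in $k$ and the size of the machines that have arrived.

*Proof:* Suppose the laws chosen so far define finite transient chains. Their indexes are found by the algorithm of [23, Section IV], and $U$ is found by solving linear equations. It is a step function

$$U(g)=\sum_{j}\lambda_j\,1\{g<g_j\},\qquad \lambda_j\ge0,$$

whose breakpoints are indexes. By (3.2),

$$\Phi=O+\sum_j\lambda_j\min_\tau E\{g_j\tau+X(\tau)\}. \tag{4.2}$$

Round each $g_j$ up to a power of $1+\eta$ and merge equal values, leaving $g_1>\dots>g_J$. This raises (4.2) by a factor of at most $1+\eta$.

The minimizing times $\rho_{g_j}(0)$ are nondecreasing in $j$. So minimizing over laws and stopping times together is a total cost Markov decision problem on pairs $(x,j)$, with $1\le j\le J+1$. In state $(x,j)$, an operation costs its tax and operating cost plus $\sum_{l\ge j}\lambda_lg_l$. Passing to $(x,j+1)$ costs $\lambda_jc(x)$. Linear programming gives an optimal deterministic stationary law, which again defines a finite transient chain.

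Under this law the expected remaining number of operations is at most $(J+1)2^p$, where $p$ is polynomial in the size of the machine. Its indexes therefore lie between $c_{\min}2^{-p}/(J+1)$ and $c_{\max}$. By induction, $J$ remains polynomially bounded. Each chain uses only the original transition probabilities, so the bit lengths remain polynomial as well. ■

### D. I.I.D. Arrivals at Unit Speed

Let at most one machine arrive per slot, in an i.i.d. stream. Consider the average cost

$$\limsup_{T\to\infty}\frac1T\,E\sum_{t\le T}[C(t)+K(t)]$$

over unit speed policies that do not see future arrivals. Without control this is the setting of Klimov's theorem. With control there is no analogue of Theorem 4.1 unless P = NP.

*Theorem 4.4:* It is NP-hard to approximate the optimal average cost within any constant factor. This holds even if each machine has a choice only at its first operation.

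The proof is in Appendix B. Near full load, the cost of absorbing fluctuations at one priority level is concave in their variance. The machines should therefore concentrate their variance on a few levels, and choosing those levels is a hard covering problem.

## V. An Application

Consider Klimov's network with preemption and controlled service. A job in queue $j$ has holding cost $c(j)>0$. The server chooses a job and a service mode. The mode determines the probability of completion in that slot, the routing probabilities, and an operating cost. A mode may be a quick partial repair, a thorough repair, or a test that reveals the class of the job, as in [13].

Each job is a finite machine. For a batch of jobs, Theorem 4.1 gives separate routing laws whose cost is within $2+\eta$ of the best fully coordinated policy.

For a stream of jobs, Theorems 3.2 and 4.3 give a routing law for each job at its arrival. With ten percent more capacity, the total cost is at most forty times the optimum, for every network and every arrival sequence. If there is no choice of mode, Theorem 3.1 shows that the index rule at double speed does at least as well as every unit speed policy.

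## VI. Conclusions

Without domination, the tax problem still decomposes into local laws and an index rule, at a worst-case price of exactly two. Arrivals change the problem, since even i.i.d. arrivals make the optimal cost hard to approximate within any constant. Extra capacity restores the decomposition and removes the need for any assumption on the arrivals.

Two questions remain. For controlled machines at speed $1+1/k$, the best undiscounted online ratio lies between $k$ and $3k$, and we have not determined it. Also, Theorem 2.1 covers every discount factor, whereas the polynomial time construction of Theorem 4.1 is given only for $a=1$.

## Appendix A

We prove Lemma 3.1. Fix $s$ and an event $A\in F(s)$ on which $s\le S$. Consider minimizing the expectation of $g(\tau-s)+X(\tau)$ over stopping times $s\le\tau\le S$.

The payoffs are dominated by the integrable variable $gS+\sup X$. By Snell's theorem [16, Chapter VI], it is optimal to stop as soon as no later stopping time has a strictly smaller conditional expected payoff. By the definition of $\gamma$, this time is $s+\rho_g(s)$.

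The function

$$h(g):=\min_\tau E\{1_A[g(\tau-s)+X(\tau)]\}$$

is a minimum of affine functions with slopes in $[0,ES]$. It is therefore concave and Lipschitz, and $E\{1_A\rho_g(s)\}$ is a supergradient at $g$. Taking $\tau=S$ shows that $h(0)=0$. Hence

$$h(g)=\int_0^gE\{1_A\rho_y(s)\}\,dy .$$

With $s=0$ and $A$ the whole space, this is (3.2). For $g\ge\sup X$ it is optimal to stop at once, so $h(g)=E\{1_AX(s)\}$. This gives (3.1). ■

## Appendix B

We prove Theorem 4.4. The notation is local to this appendix.

A *label cover* instance consists of a bipartite graph with edge set $\mathcal E$ and no isolated vertices, a label set, and a nonempty set of admissible label pairs for each edge. For every fixed $\beta>0$ it is NP-hard to distinguish the following cases [2], [18].

a) Some labeling of the vertices is admissible on every edge.

b) Every labeling is admissible on at most a fraction $\beta$ of the edges.

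Fix an integer $R>8$ and put

$$H:=1280R,\qquad \Delta:=20RH,\qquad \beta:=1/(500\Delta^2).$$

We construct a problem whose optimal average cost is at most $8H$ in case a) and at least $RH$ in case b).

*Construction:* Number the pairs (vertex, label) as *classes* $1,\dots,L$. Let $p_l$ be the fraction of edges incident to the vertex of class $l$. Add a class $L+1$ with $p_{L+1}:=1$. Put

$$M:=3LH,\qquad D:=20\Delta|\mathcal E|(L+1)M^{L+1},$$

$$r_l:=M^{-l},\qquad B_l:=D^l,\qquad g_l:=p_l/B_l .$$

Then $g_{l+1}\le g_l/2$.

A *short job* needs one operation. A *long job* of class $l$ needs a geometric number of operations with mean $B_l$. The tax of a job of class $l$ is $g_l$ times its mean length.

A new machine carries a uniformly random edge, belongs to class 0, and has tax one. At its first operation it makes a *decision*. It selects an admissible pair for its edge, and the two corresponding classes are called *noisy*. It may also *defer* one class $l\le L$, at operating cost $H^2$.

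The outcome is then one of the following mutually exclusive events, for $l=1,\dots,L$.

- With probability $r_l$ it becomes a short job of class $l$, or of class $l+1$ if $l$ was deferred.
- If $l$ is not noisy, with a further probability $r_l$ it becomes a short job of class $l$.
- If $l$ is noisy, with probability $r_l/B_l$ it becomes a long job of class $l$.

With the remaining probability it leaves.

Put $\mu_l:=1+2(r_1+\dots+r_l)\le2$. The expected number of operations that a machine needs in classes $0,\dots,l$ is $\mu_l$, or $\mu_l-r_l$ if it defers $l$. The arrival probability is $\lambda:=1/(\mu_L+r_{L+1})\ge1/2$. Thus

$$\lambda r_{L+1}\le1-\lambda\mu_l\le3r_l/M,\qquad 1\le l\le L. \tag{B.1}$$

All data have polynomial bit length.

*Case a):* Call a class *chosen* if it occurs in the admissible labeling. The $p_l$ of the chosen classes sum to two. Select pairs according to the labeling. Independently defer the chosen class $l$ with probability $p_l/H$. Always serve the lowest numbered class.

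Fix $1\le l\le L+1$, and let $\xi$ be the work in classes $0,\dots,l$ brought in one slot. By Kingman's inequality [11], the expected unfinished work in these classes is at most $1+E\xi^2/[2(1-E\xi)]$. Here

$$E\xi^2\le\lambda\,\big[8B_{l-1}+4p_lr_lB_l\,1\{l\text{ chosen}\}\big].$$

Moreover $1-E\xi\ge\lambda r_{L+1}$, and $1-E\xi\ge\lambda p_lr_l/H$ if $l$ is chosen. The expected tax of class $l$ is therefore at most

$$5M^{L+1}/D+2Hp_l\,1\{l\text{ chosen}\}.$$

These bounds sum to at most $1+4H$. Class 0 costs at most one per slot, and deferrals cost at most $2H$. The total is at most $8H$.

*Case b):* Suppose a policy has average cost below $RH$. Choose horizons $T\to\infty$ along which $EC(T+1)$ is bounded. The *rate* of an event is its expected number of occurrences up to $T$, divided by $T$. We omit terms that tend to zero.

For $l\le L$, let $B_lY_l$ be the total mean length of the jobs of classes $1,\dots,l$, plus $\mu_l$ for each machine of class 0. Since $g_{l+1}\le g_l/2$,

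$$\sum_lp_lY_l(t)\le2C(t). \tag{B.2}$$

Call a decision *exposed at $l$* if it makes $l$ noisy while $Y_l\le3$. We bound the rate of exposed decisions from above and from below.

By (B.1), the conditional mean increment of $Y_l$ in any slot is at least

$$-\frac{r_l}{B_l}\Big[\frac3M+1\{l\text{ is deferred}\}\Big].$$

Let $h(y):=y^2/2$ on $[0,4]$, continued linearly with slope four. At a decision exposed at $l$, with probability $r_l/B_l$ the variable $Y_l$ rises by at least $1/2$. In that event $h$ exceeds its tangent approximation by at least $1/8$. By convexity, the conditional mean increment of $h(Y_l)$ is at least

$$\frac{r_l}{B_l}\Big[\frac18\,1\{\text{exposed at }l\}-\frac{12}M-4\cdot1\{l\text{ is deferred}\}\Big].$$

Sum over time. By (B.2), $Eh(Y_l(T+1))$ is bounded. Deferrals cost $H^2$ each, so their total rate is at most $R/H$. Exposed decisions therefore have rate at most

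$$32\,(3L/M+R/H)\le1/20. \tag{B.3}$$

For the lower bound, let $\mathcal S_t$ be the set of classes with $Y_l\ge2$ just before the arrival at $t$. The edge of that arrival is independent of $\mathcal S_t$. By (B.2), the weight $p(\mathcal S_t):=\sum_{l\in\mathcal S_t}p_l$ is at most $C(t)$.

Suppose $p(\mathcal S)\le\Delta$. On all but one tenth of the edges, the two ends have at most $10\Delta$ labels in $\mathcal S$ together. Give each vertex a uniform label from those it has in $\mathcal S$, if any. If such an edge has an admissible pair within $\mathcal S$, it is satisfied with probability at least $1/(25\Delta^2)$. In case b), the fraction of edges with an admissible pair within $\mathcal S$ is therefore at most $1/10+25\Delta^2\beta=3/20$.

Now discard an arrival at $t\le T-\Delta$ in each of four cases.

1) $p(\mathcal S_t)>\Delta$. The rate is at most $RH/\Delta=1/20$.

2) $p(\mathcal S_t)\le\Delta$ and its edge has an admissible pair within $\mathcal S_t$. The rate is at most $3/20$.

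3) It is not operated in its first $\Delta$ slots. It then pays at least $\Delta$, so the rate is at most $1/20$.

4) A long job is created in those slots. The rate is at most $\Delta/D\le1/20$.

Every remaining arrival makes some class $l\notin\mathcal S_t$ noisy. Until its decision, $B_lY_l$ rises by at most two per slot. At the decision, $Y_l<2+2\Delta/D\le3$, so it is exposed. Exposed decisions thus have rate at least $1/2-6/20=1/5$, contrary to (B.3).

Since $R$ is arbitrary, the theorem follows. ■
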